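# A zero–one law for dissimilarity based nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects are compared by a continuous dissimilarity measure that vanishes only for identical objects. The measure may be asymmetric and may violate the triangle inequality. We determine when the nearest neighbour rule approaches zero error on unambiguously labelled objects, without assuming a gap between the classes. There are just two cases, distinguished by a condition on hubs. In the first, the error tends to zero for every such problem, and the $k$-nearest neighbour rule is always Bayes consistent. In the second, there are unambiguous problems on which all these rules have a limiting error arbitrarily close to one. Measures in practical use occur in both cases. For a given distribution we find the worst limiting error exactly. It is zero for every subanalytic measure if the object parameters have a density.

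## 1 Introduction

Shapes, spectra and time series are often easier to compare than to describe by features. An expert supplies a dissimilarity measure, and a new object receives the label of the least dissimilar training object. Several popular measures are not metric [2, 3].

Duin and Pękalska [1] asked what can be guaranteed for such measures. If only identical objects have dissimilarity zero and every object has one correct label, then zero error is a sensible goal. They argued that finitely many prototypes attain it when the measure is continuous, the objects have finitely many bounded parameters, and the classes are separated by a positive gap. Error bounds under such a gap are given in [4].

Unambiguous labels do not imply a gap, however. Classes that touch have none. This leaves the question for which measures unambiguous labels are enough for the nearest neighbour rule.

For metrics the answer is recent. After the classical work of Cover and Hart [5] and Stone [6], Cérou and Guyader [7] derived consistency from the differentiation of measures. Preiss [8] and Assouad and Quentin de Gromard [9] tied differentiation to sigma-finite dimension in the sense of Nagata. Pestov [10] proved that this condition is also necessary for consistency, as conjectured in [11]. We treat all continuous measures, in terms of *hubs*: objects that are the nearest neighbour of many others. Hubs have long been observed to harm classification [12].

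First, we characterise the measures for which the error always tends to zero. Neither symmetry nor any form of the triangle inequality is assumed. For every other measure we construct a single problem on which all $k$-nearest neighbour rules are almost always wrong, for all large training sets. To our knowledge this zero–one law is new for metrics as well.

Second, for a given distribution we show that the worst limiting error equals the fraction of objects that are attached to large hubs.

Third, we show that this fraction is zero whenever the measure is subanalytic and the finitely many object parameters have a density.

Together these results explain both why non-metric measures usually work and how they can fail.

## 2 Intuition

Let the objects be the points $(u,v)$ of the unit square, compared by

$$D=|\Delta u|+|\Delta v|+\max(0,|\Delta u|-|\Delta v|)^{1/3}.$$

Class A is uniformly distributed on the segment $v=1/2$, and class B on the rest of the square. Both have probability $1/2$. The measure is continuous and symmetric, and the labels are unambiguous.

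Within dissimilarity $r$ of an object of A, the probability of class A is of order $r^3$ and that of class B of order $r^2$. Among $m$ training objects, the nearest one from A is therefore at about $m^{-1/3}$ and the nearest one from B at about $m^{-1/2}$. In the limit, class A is always misclassified.

The cause is that an object just above the segment resembles many objects of A that do not resemble each other. It is a hub. A vanishing fraction of the training set thereby makes half of the decisions. We will show that this is the only way in which the rule can fail.

## 3 Conditions

Let X be the set of objects. The following conditions hold throughout.

**Condition 3.1** X is a separable, completely metrisable topological space.

**Condition 3.2** $D:X\times X\to[0,\infty)$ is continuous.

**Condition 3.3** $D(x,y)=0$ iff $x=y$.

The topology describes closeness of the generating parameters and need not be induced by $D$. The first argument of $D$ is the object to be classified. Write $NB(x,r)=\{y:D(x,y)\le r\}$.

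A *problem* consists of a Borel probability measure $\mu$ on X and a Borel function $\eta$, the probability that an object has label B. It is *unambiguous* if $\eta$ takes only the values 0 and 1. The training set consists of $m$ independent labelled objects. The $k$-NN rule takes a majority vote among the $k$ least dissimilar ones, with ties broken at random. Errors are averaged over training sets.

Every unambiguous problem has a gap after a few objects are discarded.

**Lemma 3.1** For an unambiguous problem and $\varepsilon>0$ there are $\delta>0$ and a compact $K$ with $\mu(K)\ge1-\varepsilon$, such that $D(x,y)\ge\delta$ for all differently labelled $x,y\in K$.

Proof: Approximate both classes from inside by compact sets. On their product, in either order, $D$ is continuous and positive. q.e.d.

It is convenient to measure neighbourhoods by their probability. Give a training object $y$ an independent uniform variable $u\in[0,1]$, and define its *rank* with respect to $x$ by

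$$T=\mu\{z:D(x,z)<D(x,y)\}+u\,\mu\{z:D(x,z)=D(x,y)\}.$$

For every $x$ the rank is uniform on $[0,1]$. Sorting by rank amounts to sorting by dissimilarity with random tie breaking.

**Definition 3.1** For $0<t<1$, $\mu_{x,t}$ is the distribution of $y$ given $T\le t$, and

$$a_x(t)=\int|\eta(y)-\eta(x)|\,d\mu_{x,t}(y).$$

Let $r(x,t)$ be the smallest $r$ with $\mu(NB(x,r))\ge t$. Then $t\mu_{x,t}$ is a convex combination of the restrictions of $\mu$ to $\{y:D(x,y)<r(x,t)\}$ and to $NB(x,r(x,t))$. In particular, for every Borel set $S$,

$$\mu(NB(x,r))\ge t\quad\Rightarrow\quad t\,\mu_{x,t}(S)\le\mu(S\cap NB(x,r)).\tag{1}$$

The next lemma is a standard reduction, see [7, 13].

**Lemma 3.2** Let $k<m$, and let $\tau$ be the $(k+1)$-th smallest of $m$ independent uniform variables. The $k$ nearest neighbours $y_1,\dots,y_k$ of $x$ satisfy

$$E\,\frac1k\sum_j|\eta(y_j)-\eta(x)|=E\,a_x(\tau).\tag{2}$$

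If $\int a_x(t)\,d\mu(x)\to0$ as $t\to0$, then:

(a) the 1-NN error tends to the Cover–Hart value $\int2\eta(1-\eta)\,d\mu$;

(b) the $k$-NN error tends to the Bayes error if $k\to\infty$ and $k/m\to0$;

(c) for an unambiguous problem the $k$-NN error tends to zero whenever $k/m\to0$.

Proof: Given that the $(k+1)$-th smallest rank is $\tau$, the $k$ objects of smaller rank, taken in random order, are independent with distribution $\mu_{x,\tau}$. This gives (2).

Let $\Delta$ be the mean of (2) over $x$. As $E\tau=(k+1)/(m+1)$, we have $\Delta\to0$ if $k/m\to0$. In (a) the error differs from the stated limit by at most $\Delta$. In (b) the fraction of B-votes differs from $\eta(x)$ by at most $\Delta+1/(2\sqrt k)$ on average, and the excess error is at most twice this [14, theorem 2.2]. In (c) the error is at most $2\Delta$ by Markov's inequality. q.e.d.

## 4 The zero–one law

We first define hubs without reference to a distribution.

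**Definition 4.1** A finite set $F\subseteq X$ is a *star* with *hub* $z\in X$ if $D(x,z)<D(x,y)$ for all distinct $x,y\in F$.

**Definition 4.2** The *hub number* $h(Y)$ of $Y\subseteq X$ is the supremum of the sizes of the stars contained in $Y$. Their hubs may lie anywhere in X.

**Definition 4.3** $D$ is *hub-limited* if X is a countable union of sets with finite hub number.

For a metric this is sigma-finite dimension in the sense of Nagata. The inequalities in definition 4.1 are strict, so a set and its closure have the same hub number.

If $D$ is not hub-limited, there is a set in which large stars occur everywhere.

**Lemma 4.1** $D$ is not hub-limited iff there is a nonempty closed $Z\subseteq X$ all of whose nonempty relatively open subsets have infinite hub number.

Proof: If $Z$ exists, Baire's theorem shows that countably many closed sets with finite hub number cannot cover it.

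Conversely, let $U$ be the union of all open sets that are countable unions of sets with finite hub number. As X has a countable base, $U$ is itself such a union. So $Z=X\setminus U$ is nonempty. If $V$ is open and $h(V\cap Z)<\infty$, then $V=(V\cap Z)\cup(V\cap U)$ is one of the sets defining $U$. Hence $V\cap Z$ is empty. q.e.d.

For a symmetric measure, neighbourhoods with little overlap can be selected greedily by decreasing radius. Without symmetry this fails, since a small neighbourhood may contain the centre of a large one whose own neighbourhood misses its centre. We use weights instead.

**Lemma 4.2** Let $h(Y)\le\gamma$, let $x_1,\dots,x_N\in Y$ be distinct, and let $U_i=NB(x_i,r_i)$ with arbitrary $r_i\ge0$. There are weights $w_i\ge0$ such that $\sum_iw_i1_{U_i}$ is at least 1 at every $x_j$ and at most $2\gamma$ everywhere on X.

Proof: Put $M_{ji}=1$ if $x_j\in U_i$ and $M_{ji}=0$ otherwise. Map a probability vector $q$ to the set of probability vectors $p$ that minimise $p^TMq$. By Kakutani's theorem there is a fixed point $q$. Since $M_{ii}=1$, we have $q^TMq>0$. Thus $w=q/(q^TMq)$ satisfies

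$$(Mw)_j\ge1\ \text{ for all }j,\qquad(Mw)_j=1\ \text{ if }w_j>0.$$

This gives the lower bound.

Fix $z\in X$ and let $I=\{i:w_i>0,\ z\in U_i\}$. Call $i,j\in I$ *linked* if $M_{ij}+M_{ji}\ge1$, so that each index is linked to itself. If $i$ and $j$ are not linked, then $D(x_i,z)\le r_i<D(x_i,x_j)$, and likewise with $i$ and $j$ exchanged. A set of pairwise unlinked indices therefore defines a star, and has at most $\gamma$ elements.

For a nonempty $J\subseteq I$, let $L_j$ be the total weight of the indices in $J$ that are linked to $j$. Then

$$\sum_{j\in J}w_jL_j\le\sum_{i,j\in J}w_iw_j(M_{ij}+M_{ji})\le2\sum_{j\in J}w_j(Mw)_j=2\sum_{j\in J}w_j.$$

So some $j\in J$ has $L_j\le2$. Start with $J=I$, select such a $j$, delete all indices linked to it, and repeat. The selected indices are pairwise unlinked, so there are at most $\gamma$ steps. Each deletes weight at most 2. q.e.d.

As a result, a small set can dominate the neighbourhoods of only a few objects.

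**Lemma 4.3** Let $Y$ be closed with $h(Y)\le\gamma$, let $S$ be a Borel set and let $\lambda>0$. Let $G$ be the set of $x\in Y$ with $\mu(S\cap NB(x,r))>\lambda\mu(NB(x,r))$ for some $r>0$. Then $\mu(G)\le2\gamma\mu(S)/\lambda$.

Proof: Both sides of the defining inequality are right continuous in $r$, so rational radii suffice. Hence $G$ is Borel, and we can measurably choose a witnessing neighbourhood $U_x$ for each $x\in G$.

Let $\mu_N$ be the empirical measure of $N$ independent objects. Let $G_N$ consist of the sampled $x\in G$ with $\mu(S\cap U_x)>\lambda\mu_N(U_x)$. Lemma 4.2, applied to $G_N$, gives

$$\mu_N(G_N)\le\sum_xw_x\mu_N(U_x)\le\frac1\lambda\sum_xw_x\mu(S\cap U_x)\le\frac{2\gamma\mu(S)}\lambda.$$

The expectation of the left side is the probability that the first sampled object belongs to $G_N$. By the law of large numbers, applied conditionally on that object, this tends to $\mu(G)$. q.e.d.

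So small neighbourhoods are representative of their centres.

**Lemma 4.4** If $D$ is hub-limited, then for every problem and almost every $x$,

$$\lim_{r\to0}\frac1{\mu(NB(x,r))}\int_{NB(x,r)}|\eta(y)-\eta(x)|\,d\mu(y)=0.$$

Proof: The denominator is positive on the support of $\mu$, by continuity of $D$. Let $\Lambda(x)$ be the upper limit. Fix a closed $Y$ with $h(Y)\le\gamma$.

By Lusin's theorem, $\eta$ is continuous on a compact $K$ with $\mu(K)\ge1-\varepsilon$. For $x\in K$ the compact sets $K\cap NB(x,r)$ decrease to $\{x\}$, so they contribute nothing to $\Lambda(x)$. Lemma 4.3 with $S=X\setminus K$ shows that $\{x\in Y:\Lambda(x)>\lambda\}$ has measure at most $\varepsilon+2\gamma\varepsilon/\lambda$. Let $\varepsilon\to0$ and then $\lambda\to0$. Countably many such $Y$ cover X. q.e.d.

We can now prove the main result.

**Theorem 4.1**

1. If $D$ is hub-limited, conclusions (a), (b) and (c) of lemma 3.2 hold for every problem. In particular, the 1-NN error tends to zero on every unambiguous problem.
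2. If $D$ is not hub-limited, then for every $\varepsilon\in(0,1)$ there is an unambiguous problem with the following property. For every sequence $k=k_m\ge1$ with $k/m\to0$, the lower limit of the $k$-NN error is at least $1-\varepsilon$.

Proof of 1: Let $x$ be in the support of $\mu$ and satisfy lemma 4.4. Then $r(x,t)\to0$ as $t\to0$. If $r(x,t)=0$, then $a_x(t)=0$. Otherwise $\mu_{x,t}$ is a mixture of averages over a closed neighbourhood and over an increasing union of smaller ones. Hence $a_x(t)\to0$. Dominated convergence and lemma 3.2 give the result.

Proof of 2: Take $Z$ from lemma 4.1 and fix a complete metric for the topology of X.

*Step 1: a tree of stars.* Each node $v$ will have a level $l(v)$, a mass $\alpha_v$, and a closed set $C_v\subseteq Z$ with nonempty interior in $Z$. The root has level 0, mass 1 and set $Z$.

For a node $v$ and any integer $b_v\ge2$, choose a star of size $b_v$ in the interior of $C_v$, with hub $z_v$. The children $c$ of $v$ have mass $\alpha_v/b_v$. Their sets $C_c\subseteq C_v$ are closed neighbourhoods in $Z$ of the points of the star, with diameter at most $2^{-l(c)}$. By continuity we can take them so small that

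$$D(x,z_v)<D(x,y)\quad\text{and}\quad D(x,x')<D(x,y)\tag{3}$$

whenever $x,x'$ lie in one child and $y$ in another. In particular the children are disjoint.

The branches of the tree define a Cantor set $C$. It carries a probability measure $\alpha$ with $\alpha(C_v)=\alpha_v\le2^{-l(v)}$, which has no atoms. If $c$ is a child of $v$ and $x\in C\cap C_c$, then

$$C\cap NB(x,D(x,z_v))\subseteq C_c.\tag{4}$$

Indeed, (3) excludes the other children of $v$. For $y\in C\setminus C_v$, take $x'$ in a sibling of $c$. Applying (3) at $v$ and at the node where the branches of $x$ and $y$ part gives $D(x,z_v)<D(x,x')<D(x,y)$.

*Step 2: the sizes of the stars.* Give a node $v$ the *window*

$$W_v=\big(\varepsilon\,2^{-l(v)-1}\alpha_v,\ 2^{l(v)}\alpha_v\big).$$

Siblings share their window. Treat the nodes one at a time, level by level. Choose $b_v$ so large that the window of the children of $v$ lies below all windows defined earlier. Different families of siblings then have disjoint windows, and the windows descend to zero.

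*Step 3: the problem.* Let B be the countable set of hubs $z_v$ and let A be its complement. Put

$$\mu=(1-\varepsilon)\alpha+\varepsilon\sum_v2^{-l(v)-1}\alpha_v\,\delta_{z_v},$$

where $\delta_z$ is the unit mass at $z$. This is a probability measure, as the masses $\alpha_v$ sum to one on each level. Since $\alpha(\mathrm B)=0$, the restriction of $\mu$ to A is $(1-\varepsilon)\alpha$.

*Step 4: the error.* Fix $L$, and let $t$ lie below all windows of level at most $L$. At most one family of siblings has $t$ in its window. Its parent has level at least $L$, so the family has $\alpha$-measure at most $2^{-L}$.

For every other $x\in C$, the value $t$ lies between the windows of two consecutive nodes $v,c$ on the branch of $x$, with $l(c)>L$:

$$2^{l(c)}\alpha_c\le t\le\varepsilon\,2^{-l(v)-1}\alpha_v.$$

The neighbourhood $NB(x,D(x,z_v))$ contains $z_v$, so its probability is at least $t$. By (1) and (4),

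$$\mu_{x,t}(\mathrm A)\le\alpha_c/t\le2^{-L}.$$

Hence $\int\mu_{x,t}(\mathrm A)\,d\alpha(x)\le2^{1-L}$ for all sufficiently small $t$. It follows that $\int a_x(t)\,d\alpha(x)\to1$ as $t\to0$.

If $k/m\to0$, then by (2) the expected fraction of correct votes for a test object from A tends to zero. Such an object is misclassified with probability tending to one, and A has probability $1-\varepsilon$. q.e.d.

## 5 Remarks

Each of (a), (b), (c) and the conclusion of lemma 4.4, when required for all problems, is thus equivalent to $D$ being hub-limited.

For metrics, inequalities like lemma 4.3 are known, see [9, 15]. The counting in lemma 4.2 is related to the bound on fractional domination in digraphs in [16]. Placing atoms on the hubs of nested stars is the idea of Preiss [8], see also [10]. Step 2 makes different branches pass their favourable scales at different sample sizes. This is what gives a failure for all large $m$ and all $k$ at once.

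The criterion can be checked for measures used in practice.

**Example 5.1** *Dynamic time warping is hub-limited.* Let X be the disjoint union, over all lengths, of the real series without two equal consecutive entries. This restriction ensures condition 3.3. Let $D(x,y)$ be the minimum of $\sum(x_i-y_j)^2$ over warping paths.

Fix $x^0$ of length $\ell$, and $g>0$ with $|x_i^0-x_{i+1}^0|\ge g$ for all $i$. Consider a star $F$ of at least two series of length $\ell$, each at Euclidean distance less than $g/20$ from $x^0$. For its hub $z$ and distinct $x,y\in F$,

$$D(x,z)<D(x,y)\le|x-y|^2<(g/10)^2.$$

An optimal path for $x$ and $z$ therefore matches $i$ to $j$ only if $|z_j-x_i^0|<g/5$. So it cuts $z$ into $\ell$ disjoint blocks, exactly where $z$ jumps by more than $g/2$. The blocks do not depend on $x$.

Let $z'\in\Re^\ell$ consist of their first entries. Then $|x-z'|^2\le D(x,z)<|x-y|^2$. Seen from $z'$, the points of $F$ are more than 60 degrees apart, so $|F|\le3^\ell$. Countably many such neighbourhoods cover X.

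**Example 5.2** *The Kullback–Leibler divergence on the open simplex is hub-limited.* More generally, let X be open in $\Re^n$. Let $D$ be twice continuously differentiable, with a positive definite Hessian in $y$ at $y=x$, and let $D(x,z)\to0$ imply $|x-z|\to0$.

A star of at least two points near $x^0$ has its hub $z$ near $x^0$. Choose coordinates in which the Hessian at $x^0$ is the identity. Take $x,y$ in the star with $a=|x-z|\ge b=|y-z|$, making an angle $\theta$ at $z$. Integrating the gradient of $D(x,\cdot)$ from $z$ to $y$ gives

$$0<D(x,y)-D(x,z)=b^2/2-ab\cos\theta+o(ab),$$

uniformly as the neighbourhood of $x^0$ shrinks. In a small neighbourhood this forces $\theta>45$ degrees, which bounds the size of the star.

**Example 5.3** *The modified Hausdorff distance [2] is not hub-limited.* Let X be the nonempty finite subsets of the line, as a disjoint union over their sizes. Here $D(x,y)$ is the larger of the two mean distances from the points of one set to the other set.

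Every nonempty open set of two-point objects contains distinct objects $\{a,b_1\},\dots,\{a,b_N\}$, for any $N$. Let $z$ consist of all $b_i$ and of $M$ points within $1/M$ of $a$. Then $D(\{a,b_i\},z)\to0$ as $M\to\infty$, so these objects form a star. Lemma 4.1 applies with $Z$ the set of two-point objects.

**Example 5.4** *The fractional Minkowski distances [3] are not hub-limited, even in the plane.* Let $D(x,y)^p=|x_1-y_1|^p+|x_2-y_2|^p$ with $0<p<1$. Fix $0<q<1-p$ and put

$$x^j=(a_j,b_j)=(R^{q^j},3^j),\qquad j=1,\dots,N.$$

For $i<j$,

$$D(x^i,x^j)^p\ge a_i^p-a_ja_i^{p-1}+(2b_i)^p,$$

and $a_ja_i^{p-1}\to0$ as $R\to\infty$. For large $R$ this gives $D(x^i,x^j)>D(x^i,0)>D(x^j,0)$. The points form a star with hub 0. Scaled translates of it fit in every nonempty open set, so lemma 4.1 applies.

The failure in theorem 4.1 lies in the rule, since the dissimilarities always contain enough information. To see this, take $m$ odd and add the test object to the training set. Repeatedly pair the two least dissimilar unpaired objects, with ties broken at random, and give the test object the label of its partner. By exchangeability the partner has distribution $\mu$.

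Take $K$ and $\delta$ from lemma 3.1, and cover $K$ by $N$ open sets within each of which $D<\delta$. Once no unpaired objects with dissimilarity below $\delta$ are left, at most $N$ objects of $K$ are unpaired. The error is therefore at most $2\varepsilon+N/(m+1)$, so it tends to zero for every $D$ and every unambiguous problem. Limiting the reuse of neighbours is an idea from [17]. Other rules that work in all separable metric spaces are given in [18].

## 6 The error for a given distribution

A measure that is not hub-limited may still be adequate for the distribution at hand. This depends on a quantity that involves no labels.

Draw $x_0,\dots,x_m$ independently from $\mu$. Let each select its nearest neighbour among the others, with independent tie breaking. Let $I_m$ be the number of objects that select $x_0$. Then $E[I_m;I_m>M]$ is the expected fraction of objects whose nearest neighbour is selected more than $M$ times.

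**Definition 6.1** The *hub share* of $\mu$ is

$$H(\mu)=\lim_{M\to\infty}\limsup_{m\to\infty}E[I_m;I_m>M].$$

**Theorem 6.1** The supremum, over all unambiguous problems with object distribution $\mu$, of the upper limit of the 1-NN error equals $H(\mu)$.

Proof: Let $x'$ be the nearest training object of a random test object $x$. As in Stone's argument [6], exchangeability gives

$$P(x'\in S)=E[I_m;x_0\in S].\tag{5}$$

*Upper bound.* Take $K$ and $\delta$ from lemma 3.1. An error requires $x\notin K$, $x'\notin K$ or $D(x,x')\ge\delta$. The last event has vanishing probability, as $x$ lies in the support of $\mu$. By (5), the error is at most

$$\varepsilon+M\varepsilon+E[I_m;I_m>M]+o(1).$$

Let $m\to\infty$, then $\varepsilon\to0$, then $M\to\infty$.

*Lower bound.* Let $T_i$ be the rank of $x_0$ with respect to $x_i$, and put

$$g_m(z)=E[I_m\mid x_0=z]=m\,E[(1-T_1)^{m-1}\mid x_0=z].$$

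Its mean is 1, so $S_{m,L}=\{z:g_m(z)>L\}$ has probability at most $1/L$.

Fix $c>0$ and let $m\ge2c$. Let $R$ count the $i\ge1$ with $T_i\le c/m$. Let $R'$ count those with $T_i>c/m$ that select $x_0$. Then $I_m\le R+R'$, and so

$$I_m1\{I_m>M\}\le4R^2/M+2R'.$$

We have $ER'=(1-c/m)^m\le e^{-c}$. Given $x_0=z\notin S_{m,L}$, the variable $R$ is binomial with mean at most $g_m(z)(1-c/m)^{1-m}\le Q$, where $Q=e^{2c}L$. With (5) it follows that

$$E[I_m;I_m>M]\le P(x'\in S_{m,L})+4(Q+Q^2)/M+2e^{-c}.$$

Letting $m$, $M$ and $c$ tend to infinity in this order gives $\limsup_mP(x'\in S_{m,L})\ge H(\mu)$ for every $L$.

For $j\ge1$ put $L_j=2^j/\varepsilon$. Choose increasing sizes $m_j$ at which $P(x'\in S_{m_j,L_j})\ge H(\mu)-1/j$. Let B be the union of these sets and A its complement. Then $\mu(\mathrm B)\le\varepsilon$, and the error at size $m_j$ is at least $H(\mu)-1/j-\varepsilon$. q.e.d.

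We now return to the objects of [1], which have finitely many bounded parameters. Two further conditions remove the hubs, however strongly the metric axioms are violated.

**Condition 6.1** $X=[0,1]^n$ and $D$ is subanalytic.

**Condition 6.2** $\mu$ has a density $\rho$.

Condition 6.1 includes all semialgebraic measures. It allows formulas built from analytic functions on compact domains, absolute values, rational powers, and optimisation over finitely many alignments or a compact semialgebraic family of them.

We use two known facts about globally subanalytic sets and functions.

- *Volumes* [19]. The volume of the members of such a family of bounded sets is a polynomial in finitely many globally subanalytic functions of the parameters and logarithms of positive such functions.
- *Puiseux expansions with parameters* [20]. Let $f(x,r)$ be globally subanalytic on $(0,1)^n\times(0,1)$. For almost every $x^0$ there are integers $N\ge1$ and $q$ such that $s^qf(x,s^N)$ extends analytically from $s>0$ to a neighbourhood of $(x,s)=(x^0,0)$.

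Let $V(x,r)$ be the volume of $NB(x,r)$, and $V^*(z,r)$ the volume of $\{x:D(x,z)\le r\}$. Locally, an object cannot lie in much more neighbourhoods than the size of a neighbourhood suggests.

**Lemma 6.1** Under condition 6.1, almost every $x^0$ has an open neighbourhood $U$, constants $c,c'>0$, and a continuous positive function $\phi$ with $\phi(r)\to0$ as $r\to0$, such that for all $x\in U$ and small $r$,

$$c\,\phi(r)\le V(x,r)\le c'\phi(r),\qquad V^*(x,r)\le c'\phi(r).$$

Proof: Write $V$ as in the first fact. Expand each function that occurs by the second, with a common $N$. A nonzero analytic coefficient vanishes only on a null set. So near almost every point, each positive function is a power of $s$ times a positive analytic function, and its logarithm is a multiple of $\log s$ plus an analytic function. Consequently

$$V(x,s^N)=s^{-q}\sum_{j=0}^J(\log s)^jF_j(x,s)$$

for some integer $q$, with $F_j$ analytic near $s=0$.

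As $V>0$, not all $F_j$ vanish identically. Take the lowest power of $s$ that occurs, and with it the highest power of $\log s$. Away from the zeros of its coefficient, this term dominates locally uniformly in $x$. This gives the bounds on $V$ with $\phi(r)=r^a|\log r|^b$. We have $\phi(r)\to0$ because $NB(x,r)$ decreases to a point.

In the same way, $V^*$ is locally comparable to a function $\phi^*(r)$. Shrink $U$ so that both comparisons hold, and take a cube $U'$ whose closure lies in $U$. By compactness and condition 3.3, $D(x,z)\le r$ forces $|x-z|\to0$ uniformly as $r\to0$. For small $r$, Fubini's theorem therefore gives

$$\int_{U'}V^*(z,r)\,dz\le\int_UV(x,r)\,dx.$$

So $\phi^*$ is at most a constant times $\phi$. q.e.d.

**Theorem 6.2** Under conditions 6.1 and 6.2, conclusions (a), (b) and (c) of lemma 3.2 hold for every $\eta$. In particular $H(\mu)=0$.

Proof: Take $U$ from lemma 6.1 and a cube $U'$ whose closure lies in $U$. For integrable $f$ put

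$$e_r^f(x)=\frac1{\phi(r)}\int_{NB(x,r)}|f(y)-f(x)|\,dy.$$

For small $r$, the upper bounds of lemma 6.1 give $\int_{U'}e_r^f\le2c'\|f\|_1$. The left side is subadditive in $f$ and tends to zero for continuous $f$. It thus tends to zero for all integrable $f$. Hence $e_r=e_r^\rho+e_r^{\rho\eta}$ tends to zero in $\mu$-measure on $U'$.

Fix $\kappa>0$ and let $G=\{x\in U':\rho(x)\ge\kappa\}$. For small $t$ choose $r=r(t)\to0$ with $\phi(r)=2t/(c\kappa)$. If $x\in G$ and $e_r(x)\le c\kappa/2$, then

$$\mu(NB(x,r))\ge\big(c\kappa-e_r(x)\big)\phi(r)\ge t.$$

By (1),

$$a_x(t)\le\frac1t\int_{NB(x,r)}|\eta(y)-\eta(x)|\,\rho(y)\,dy\le\frac{2e_r(x)}{c\kappa}.$$

So $a_x(t)\to0$ in $\mu$-measure on $G$. Countably many such sets cover $\mu$-almost all of X, and $a_x(t)\le1$. Lemma 3.2 applies, and theorem 6.1 then gives $H(\mu)=0$. q.e.d.

Neither condition can be omitted. The example of section 2 satisfies condition 6.1 but has no density. Its distribution has no atoms, has full support and gives no mass to the boundary. By the Oxtoby–Ulam theorem [21], a homeomorphism of the square makes it uniform. In the new parameters $D$ is still continuous and condition 6.2 holds, but the rule fails as before.

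## 7 Discussion

For a continuous measure, the metric axioms do not decide whether the nearest neighbour rule approaches zero error. The hubs do, both for all distributions together (theorem 4.1) and for each one separately (theorem 6.1). An expert who gives a subanalytic formula for objects whose parameters have a density needs no metric property at all (theorem 6.2). Care is needed when the objects concentrate on thin sets or have unbounded complexity. These statements are asymptotic and give no rates.

The results also support the view in [1] that other dissimilarity based classifiers can do better than the nearest neighbour rule. Take a fractional Minkowski distance in the plane. The decision function of [1], which compares the class sums of $\exp(-D/s)$, is then a kernel rule with a regular kernel. Applied to the whole training set with $s\to0$ and $ms^2\to\infty$, it is consistent for every problem [14, theorem 10.1]. On the problem supplied by example 5.4 and theorem 4.1 its error tends to zero, while the limiting error of every $k$-NN rule with $k/m\to0$ is at least $1-\varepsilon$.
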